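# Low-Rank Coordination by Least Squares

Claude

*Autonomous unpublished manuscript*

*Abstract*—Madjidian and Mirkin showed that if identical linear agents with identical LQR costs must keep their center of mass on prescribed stable dynamics, then, under the standard LQR assumptions, the optimal stabilizing controller is diagonal plus rank one. Their proof, like the later mean-field derivations of such controllers, passes to new state variables and solves auxiliary control problems. This note proves the full theorem without either step. The constraint fixes, as a function of time, a weighted sum of the agents' departures from their locally optimal feedback, and the cost is a constant plus the energy of these departures. What remains is to minimize a sum of squares with a given weighted sum.

## I. INTRODUCTION

Optimal controllers for large groups of systems seldom have a structure that can be written down. A notable exception was found by Madjidian and Mirkin [1, Thm. 3.1]. They considered identical agents that minimize the sum of identical LQR costs, while a weighted average of the agents must obey a given stabilizing feedback law. Under the standard LQR assumptions, each agent should then apply its own LQR feedback and add a multiple of one common signal.

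The derivations of this structure known to us rest on decomposing the dynamics. In [1], and again in [2], the agents are stacked and rotated by an orthogonal matrix, so that the constraint acts on a single block. The other blocks are treated as LQR problems and the result is rotated back. A related orthonormal basis is used for synchronization in [3]. The literature on mean-field teams [4]–[6], extended to networks in [7], avoids the choice of a basis by splitting each state and input into an average and a deviation. That technique was developed for couplings in the dynamics and the cost, but it adapts readily to the problem of [1] and is the shortest earlier route that we know. More recently, Seugnet and Gao [8] treated a constraint on the sum of the inputs by dynamic programming, in discrete time and over a finite horizon. They allow heterogeneous agents and interpret each step as a projection, but need a Riccati-like recursion of the dimension of the whole group.

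This note shows that the theorem of [1] requires no decomposition of the dynamics. We complete the square in the cost of each original agent and observe that *the total correction demanded by the constraint is the same function of time for all admissible controls*. No decision can therefore affect the correction needed later, and the optimization is static.

The tools are classical. Writing a cost as its LQR optimum plus the energy of a correction is textbook material [9, Ch. 14] and a familiar way to handle constraints in predictive control [10]. It also appears in the proof of [1, Prop. 3.2], where it evaluates a controller already known to be optimal. Our contribution is that, combined with the observation above, it proves optimality and uniqueness as well.

Section II shows the idea on a scalar example. Section III, which can be read on its own, gives the proof and compares it with the earlier ones. Section IV concludes.

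*Notation:* We write $M'$ for the transpose of $M$, $|\cdot|$ for the Euclidean norm, and $\|\xi\|_2^2:=\int_0^\infty|\xi(t)|^2\,\mathrm dt$. Unmarked sums run over $i=1,\dots,\nu$. Equalities between signals hold almost everywhere.

## II. MOTIVATING EXAMPLE: SHARING A FIXED POWER DEMAND

Consider a scalar caricature of the wind farm in [1]. Unit $i$ obeys $\dot x_i=-x_i+u_i$ and pays $\int_0^\infty(3x_i^2+u_i^2)\,\mathrm dt$. The power deviations must balance, $\sum_i u_i=0$. Since

$$3x_i^2+u_i^2=(u_i+x_i)^2-\tfrac{\mathrm d}{\mathrm dt}x_i^2,$$

a unit whose state tends to zero pays $x_i(0)^2+\|v_i\|_2^2$, where $v_i:=u_i+x_i$.

The balance condition makes $s:=\sum_i x_i$ satisfy $\dot s=-s$. Hence $\sum_i v_i(t)=s(0)e^{-t}$, however the units divide the power among themselves. Numbers with a given sum have the least sum of squares when they are equal. Thus $v_i=s/\nu$, and the optimal law is

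$$u_i=-x_i+\frac1\nu\sum_{j=1}^\nu x_j .$$

The general case needs no further idea.

## III. LQR WITH A CONSTRAINED CENTER OF MASS

### A. Problem statement

We keep the setting of [1]. There are $\nu$ agents,

$$\dot x_i=Ax_i+Bu_i,\qquad x_i(0)=x_{i0},\tag{1}$$

with $x_i(t)\in\mathbb R^n$, $u_i(t)\in\mathbb R^m$, and costs

$$\mathcal J_i=\int_0^\infty\bigl(x_i'Q_\alpha x_i+|u_i|^2\bigr)\,\mathrm dt,\qquad Q_\alpha\ge0 .$$

Given nonzero real weights with $\sum_i\mu_i^2=1$, the *center of mass* has the state $\bar x:=\sum_i\mu_ix_i$ and the input $\bar u:=\sum_i\mu_iu_i$. By (1), it satisfies $\dot{\bar x}=A\bar x+B\bar u$ with the initial state $\bar x_0:=\sum_i\mu_ix_{i0}$. For a given $\bar F\in\mathbb R^{m\times n}$, the problem is

$$\text{minimize}\quad\mathcal J:=\sum_i\mathcal J_i\tag{2a}$$

$$\text{subject to}\quad\text{(1) and }\ \bar u=\bar F\bar x.\tag{2b}$$

As in [1], only stabilizing controls compete. To be precise, we call the inputs *admissible* if they are locally square integrable, satisfy (2b), and make every $x_i(t)$ tend to zero. They need not be generated by a linear, or even a causal, controller.

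### B. Problem solution

The solution is expressed through the Riccati and Lyapunov equations

$$A'X_\alpha+X_\alpha A+Q_\alpha-X_\alpha BB'X_\alpha=0,\tag{3}$$

$$\bar A'\bar X+\bar X\bar A+Q_\alpha+\bar F'\bar F=0,\tag{4}$$

where $\bar A:=A+B\bar F$. We quote only the two standard facts about their solvability, both of which are also used in [1].

- If $(A,B)$ is stabilizable and $(Q_\alpha,A)$ has no unobservable modes on the imaginary axis, then (3) has a unique *stabilizing* solution, and it satisfies $X_\alpha\geq0$ [9, Thm. 13.7]. Stabilizing means that $X_\alpha$ is symmetric and $A+BF_\alpha$ is Hurwitz for $F_\alpha:=-B'X_\alpha$.
- If $\bar A$ is Hurwitz, then (4) has the unique solution $\bar X=\int_0^\infty e^{\bar A't}(Q_\alpha+\bar F'\bar F)e^{\bar At}\,\mathrm dt$ [9, Ch. 3].

Let $\dot\xi=A\xi+B\eta$, with $\eta$ locally square integrable. By (3),

$$\tfrac{\mathrm d}{\mathrm dt}\,\xi'X_\alpha\xi=|F_\alpha\xi|^2-\xi'Q_\alpha\xi-2\eta'F_\alpha\xi=|\eta-F_\alpha\xi|^2-\xi'Q_\alpha\xi-|\eta|^2 .$$

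If $\xi(t)\to0$, integration gives the usual completion of the square,

$$\int_0^\infty\bigl(\xi'Q_\alpha\xi+|\eta|^2\bigr)\,\mathrm dt=\xi(0)'X_\alpha\xi(0)+\|\eta-F_\alpha\xi\|_2^2,\tag{5}$$

where both sides may be infinite. In particular, an uncoordinated agent has the optimal gain $F_\alpha$ and the optimal cost $\mathcal J_{i,\mathrm{opt}}:=x_{i0}'X_\alpha x_{i0}$. We can now prove the main result of [1].

*Theorem 3.1 (Madjidian and Mirkin):* Suppose that $A+B\bar F$ is Hurwitz and that $(Q_\alpha,A)$ has no unobservable modes on the imaginary axis. Then (3) has a stabilizing solution $X_\alpha$, (4) has a solution $\bar X$, and $\bar X\ge X_\alpha$. Problem (2) has exactly one admissible minimizer,

$$u_i=F_\alpha x_i+\mu_i(\bar F-F_\alpha)\bar x,\tag{6}$$

and its cost is

$$\mathcal J_{\mathrm{opt}}=\sum_i\mathcal J_{i,\mathrm{opt}}+\bar x_0'(\bar X-X_\alpha)\bar x_0 .\tag{7}$$

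*Proof:* The gain $\bar F$ stabilizes $(A,B)$, so $X_\alpha$ and $\bar X$ exist. Take any admissible inputs and put $v_i:=u_i-F_\alpha x_i$. Constraint (2b) forces $\bar x(t)=e^{\bar At}\bar x_0$. Therefore

$$\sum_i\mu_iv_i=(\bar F-F_\alpha)\bar x=:g\tag{8}$$

is an exponentially decaying signal that *does not depend on the inputs*. By (8) and $\sum_i\mu_i^2=1$,

$$\sum_i|v_i-\mu_ig|^2=\sum_i|v_i|^2-|g|^2 .\tag{9}$$

Applying (5) to each agent, we get

$$\mathcal J=\sum_i\mathcal J_{i,\mathrm{opt}}+\|g\|_2^2+\sum_i\|v_i-\mu_ig\|_2^2 .\tag{10}$$

Only the last sum depends on the inputs, and it vanishes exactly when (6) holds.

The law (6) is admissible. Its $\mu$-weighted sum is $\bar u=\bar F\bar x$, and each $\dot x_i=(A+BF_\alpha)x_i+\mu_iBg$ is then a stable system with an exponentially decaying input. So (6) is the unique minimizer.

Finally, (5) for $(\xi,\eta)=(\bar x,\bar F\bar x)$ reads $\bar x_0'\bar X\bar x_0=\bar x_0'X_\alpha\bar x_0+\|g\|_2^2$. This gives (7) and, as $\bar x_0$ is arbitrary, $\bar X\ge X_\alpha$. □

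*Remark 3.1 (feedback form):* The closed loop (1), (6) is linear and time invariant, and all its solutions tend to zero, so it is exponentially stable. Any other optimal static gain generates the same continuous inputs from every initial state. Setting $t=0$ shows that it equals the gain in (6). ▽

### C. Discussion

We first list the steps that the proof saves (§III-C1). We then record what it yields at no extra effort (§III-C2) and apply it to a variant of (2) in which the deviation variables remain coupled (§III-C3).

*1) Comparison with decomposition proofs:* The proofs by rotation and by deviations both invoke the single-agent LQR theorem, whose standard proof is (5). The material preceding Theorem 3.1 is thus common to all three arguments, and they differ in what follows it.

The proof in [1] builds an orthogonal matrix that maps the weight vector to a basis vector. It transforms the stacked dynamics, cost, and constraint, solves the resulting problems, and transforms the gain and the cost back.

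The method of [4]–[7], applied to (2), needs no such matrix but still has to

- introduce $\breve x_i=x_i-\mu_i\bar x$ and $\breve u_i=u_i-\mu_i\bar u$ and derive their dynamics;
- split both the state cost and the input cost;
- drop the dependence $\sum_i\mu_i\breve u_i=0$, solve $\nu$ auxiliary LQR problems, and check that their solutions restore it;
- return to the original variables, splitting $\sum_i x_{i0}'X_\alpha x_{i0}$ as well to reach (7).

Here these steps are replaced by the two lines (8) and (9). Identity (9) is the elementary variance formula that also underlies the cost splitting in [4]–[6], but it is used once, on the corrections alone. There are no new states, auxiliary control problems, or relaxations, and nothing has to be transformed back. The decompositions retain an advantage in other problems, as they also handle couplings in the dynamics, which (2) does not have.

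*2) Individual costs and suboptimality:* At the optimum $v_i=\mu_ig$, so (5) gives

$$\mathcal J_i=\mathcal J_{i,\mathrm{opt}}+\mu_i^2\,\bar x_0'(\bar X-X_\alpha)\bar x_0 .$$

This is [1, Prop. 3.2], obtained without the second Lyapunov equation used there. Moreover, (10) shows that for any admissible inputs the loss $\mathcal J-\mathcal J_{\mathrm{opt}}$ equals the total energy of the residuals in (6).

*3) Agents that stop coordinating:* Suppose that at time $t$ only the agents in a set $S(t)$ may depart from their local laws. That is, add to (2) the constraint

$$u_i(t)=F_\alpha x_i(t)\quad\text{for all } i\notin S(t).\tag{11}$$

All agents still count towards the center of mass. In deviation variables, (11) reads $\breve u_i-F_\alpha\breve x_i=-\mu_ig$, and the dependence between the auxiliary problems can in general no longer be dropped. The argument above is hardly affected.

*Proposition 3.2:* Let the assumptions of Theorem 3.1 hold, and let $S(t)\subseteq\{1,\dots,\nu\}$ be prescribed, nonempty, and piecewise constant in $t$. Put $\rho(t):=\sum_{j\in S(t)}\mu_j^2$, and let $\kappa_i(t):=\mu_i/\rho(t)$ if $i\in S(t)$ and $\kappa_i(t):=0$ otherwise. Then the unique minimizer of $\mathcal J$ among admissible inputs satisfying (11) is

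$$u_i=F_\alpha x_i+\kappa_i(\bar F-F_\alpha)\bar x .\tag{12}$$

*Proof:* Equality (8) holds with the same $g$, and now $v_i(t)=0$ for $i\notin S(t)$. In place of (9) we have

$$\sum_i|v_i-\kappa_ig|^2=\sum_i|v_i|^2-|g|^2/\rho .$$

The last term is independent of the inputs, and it is integrable because $\rho\ge\min_j\mu_j^2>0$. By (5), $\mathcal J$ is thus a finite constant plus $\sum_i\|v_i-\kappa_ig\|_2^2$, which vanishes exactly under (12). This law satisfies (11). It is admissible as before, since $\sum_i\mu_i\kappa_i=1$ and the $\kappa_i$ are bounded. □

The law (12) uses only the current set $S(t)$, so advance knowledge of the schedule brings no benefit.

## IV. CONCLUDING REMARKS

The diagonal-plus-rank-one controller of [1] follows from one completion of the square and one least-squares allocation. The diagonal part is the feedback from which each agent's extra cost is measured. The rank-one part appears because the cheapest way to supply a given weighted sum is in proportion to the weights.

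Homogeneity enters through (8). Common matrices $A$ and $B$ make the motion of the center of mass predetermined, and a common gain $F_\alpha$ makes the total correction a function of that motion alone. For heterogeneous agents the total correction generally depends on earlier decisions, and the present argument does not apply.

## REFERENCES

[1] D. Madjidian and L. Mirkin, "Distributed control with low-rank coordination," arXiv:1310.1025, 2013.

[2] D. Madjidian, L. Mirkin, and A. Rantzer, "$H^2$ optimal coordination of homogeneous agents subject to limited information exchange," arXiv:1601.05050, 2016.

[3] S. Zeng and F. Allgöwer, "Structured optimal feedback in multi-agent systems: A static output feedback perspective," arXiv:1609.00655, 2016.

[4] J. Arabneydi and A. Mahajan, "Team-optimal solution of finite number of mean-field coupled LQG subsystems," in *Proc. IEEE Conf. Decision and Control*, 2015; arXiv:2012.02052.

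[5] J. Arabneydi and A. Mahajan, "Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions," arXiv:1609.00056, 2016.

[6] J. Arabneydi and A. G. Aghdam, "Deep structured teams with linear quadratic model: Partial equivariance and gauge transformation," arXiv:1912.03951, 2019.

[7] S. Gao and A. Mahajan, "Optimal control of network-coupled subsystems: Spectral decomposition and low-dimensional solutions," arXiv:2009.12367, 2020.

[8] L. Seugnet and S. Gao, "Discrete-time linear quadratic stochastic control with equality-constrained inputs: Application to energy demand response," arXiv:2603.13975, 2026.

[9] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[10] J. A. Rossiter, B. Kouvaritakis, and M. J. Rice, "A numerically robust state-space approach to stable-predictive control strategies," *Automatica*, vol. 34, no. 1, pp. 65–73, 1998.
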